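\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Qt{\widetilde{\mathbb{Q}}}
\def\Pc{\mathcal{P}}
\def\Oc{\mathcal{O}}
\def\Sc{\mathcal{S}}
\def\Vc{\mathcal{V}}
\def\Ec{\mathcal{E}}
\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\So{\Sigma^\circ}

\title{Insuring an ambiguous covariance matrix with one option\\ in the robust Markowitz problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With known drift and a covariance matrix ranging in a compact convex set, the robust Markowitz investor of Ismail and Pham secures the Sharpe ratio $\sqrt{e^{R^*T}-1}$, where $R^*$ is the smallest squared risk premium. We determine how far static derivatives raise this bound, when they are priced by a Black--Scholes model whose covariance lies in the ambiguity set and cash may be withdrawn at maturity. Let $R\ge R^*$ be the squared risk premium of that model. A long position in one power option on the tangency index secures $\sqrt{e^{RT}-1}$ under every prior and restores the whole Black--Scholes efficient frontier. No other claims do better. When the pricing covariance is in the relative interior of the set, we construct models showing that the usual instruments fall short. Covariance swaps achieve exactly the long-run exponent $\max(R^*,R/2)$. Under an explicit condition on two or more assets, all European claims on the joint asset prices, at all maturities, achieve an exponent strictly below $R$. For one asset with positive drift, puts with the best $n$ strikes leave a gap of exact order $n^{-2}$.
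\end{abstract}

\section{Introduction}

In the portfolio theory of Markowitz \cite{mar52}, the investment opportunities of a market are summarized by the slope of the efficient frontier, which is the largest attainable Sharpe ratio. In a Black--Scholes market with drift $b$, covariance matrix $\Sigma$ and horizon $T$, this slope is $\sqrt{e^{r(\Sigma)T}-1}$ with $r(\Sigma)=b^\top\Sigma^{-1}b$, see \cite{zholi00}.

Ismail and Pham \cite{ismpha19} let the covariance matrix move arbitrarily in a compact set $\Gamma$, as in the uncertain volatility models of \cite{aveetal95,lyo95}. Under a concavity condition, which holds for convex $\Gamma$, they showed that the robust frontier has slope $\sqrt{e^{R^*T}-1}$ with $R^*=\min_\Gamma r$. This slope bounds the Sharpe ratio of their strategy from below under every prior. Pham, Wei and Zhou \cite{phaetal22} extended the reduction to the smallest risk premium to joint ambiguity on drift and correlation. Constant worst-case parameters also arise for expected utility \cite{biapin17,neunut18}. Such guarantees deteriorate as $\Gamma$ grows, and no strategy in the underlying assets can improve them.

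The realized covariance, however, is a function of the price path, so that one can buy insurance against it. Static option positions were brought into the uncertain volatility model in \cite{avepar96} to reduce superhedging prices. In \cite{heretal17} they are chosen to offset the gamma of a book on a driftless asset, in the limit of small uncertainty aversion. For robust utility maximization with static options, existence and duality in discrete time are proved in \cite{bayzho13,bar19}. Semi-static quadratic hedging within a given model is studied in \cite{ditetal20,chakar26}. To our knowledge, neither the Sharpe ratio that can be secured with options nor the options needed for it have been identified.

We answer both questions when the drift is known, derivatives are priced by a Black--Scholes model with covariance $\So\in\Gamma$, and the investor may withdraw cash at maturity. The option prices do not restrict the priors: the true covariance is still an arbitrary $\Gamma$-valued process. Let $R=r(\So)$. For any compact $\Gamma$, one power option on the tangency index raises the guaranteed Sharpe ratio to $\sqrt{e^{RT}-1}$, and this is optimal even when all path-dependent claims are available (Theorem \ref{thmsharpe}). The same option gives the robust efficient frontier in closed form, with separate worst cases for mean and variance (Theorem \ref{thmfrontier}). Both answers are independent of $\Gamma$.

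Can more familiar instruments do the same? Suppose that $\Gamma$ is convex with $\So$ in its relative interior, and let $\Sc$ be the best guaranteed Sharpe ratio. Our other results are the three middle rows of the following table.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Static instruments & $1+\Sc^2$ & \\
\hline
none & $e^{R^*T}$ & \cite{ismpha19}\\
all covariance swaps & $e^{(\max(R^*,R/2)+o(1))T}$, $T\to\infty$ & Theorem \ref{thmswap}\\
all European claims on the assets & $\le e^{(R-c)T}$, $c>0$, $T$ large & Theorem \ref{thmeur}\\
puts with the best $n$ strikes & $e^{RT}-\Theta(n^{-2})$, $T$ fixed & Theorem \ref{thmstrikes}\\
one power option, or all claims & $e^{RT}$ & Theorem \ref{thmsharpe}\\
\hline
\end{tabular}
\end{center}

\noindent The third row needs an algebraic condition, which holds for instance when $\Gamma$ has nonempty interior and the tangency portfolio contains at least two assets. The fourth row concerns one asset with positive drift. In that market we also show that the power payoff is essentially the only optimal European payoff of maturity $T$, and that it requires withdrawals when the horizon is long.

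The strategies come from pathwise inequalities. The upper bounds come from explicit priors that reproduce the prices of the available claims and offer a smaller Sharpe ratio than the Black--Scholes model.

Section 2 describes the market, and Section 3 gives two duality lemmas. Section 4 solves the Sharpe ratio problem, and Section 5 derives the frontier. Section 6 treats the other instruments, using facts on local covariance models collected in the appendix.

\section{Problem formulation}

There are $d$ risky assets and a bond with zero interest rate. The cumulative returns of the assets are given by the canonical process $Y$ on $\Omega=\{\omega\in C([0,T];\R^d):\omega(0)=0\}$, with its natural filtration. We fix $b\in\R^d\setminus\{0\}$ and a compact set $\Gamma$ of positive definite matrices. A \emph{prior} is a probability $\P$ under which $B_t=Y_t-bt$ is a martingale with $d\langle B\rangle_t=\Sigma_tdt$ and $\Sigma_t\in\Gamma$. By \cite{kar95}, the same progressively measurable $\Gamma$-valued process $(\Sigma_t)$ can be used for all priors. The set $\Pc$ of priors is convex. Log-prices and prices are
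\[
L^i_t=Y^i_t-\frac12\int_0^t\Sigma^{ii}_u\,du,\qquad S^i_t=e^{L^i_t}.
\]
We write $\Ec$ for the stochastic exponential, so that $S^i=\Ec(Y^i)$. The two examples of \cite{ismpha19} are the following.

\medskip
\noindent{\bf Example 1 (uncertain volatilities).} $\Gamma$ consists of the diagonal matrices with $\Sigma_{ii}\in[\underline\sigma_i^2,\bar\sigma_i^2]$, where $0<\underline\sigma_i<\bar\sigma_i$.

\medskip
\noindent{\bf Example 2 (ambiguous correlation).} All matrices in $\Gamma$ have the same diagonal.

\medskip
Let $\mathbb L^2$ be the space of Borel functions on $\Omega$ that are square integrable under each prior. The derivatives market is a linear subspace $\Oc\subset\mathbb L^2$, whose elements are payoffs net of their price. A \emph{gain} is a variable
\begin{equation}\label{gain}
G=\int_0^T\alpha_t^\top dY_t+\Phi-\xi .
\end{equation}
Here $\alpha$ is progressively measurable with $\sup_{\P\in\Pc}\E_\P\int_0^T|\alpha_t|^2dt<\infty$, $\Phi\in\Oc$ is a static position, and $\xi\in\mathbb L^2$, $\xi\ge0$, is a withdrawal at maturity. The triple $(\alpha,\Phi,\xi)$ does not depend on the prior, and the integral is computed under each prior. Gains form a convex cone. Withdrawals are a known remedy for the non-monotonicity of the mean-variance criterion, see \cite{cuietal12}.

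We say that $G$ \emph{guarantees} the Sharpe ratio $s>0$ if
\[
\E_\P[G]>0\quad\text{and}\quad \E_\P[G]\ge s\sqrt{\Var_\P(G)}\qquad\text{for all }\P\in\Pc,
\]
and we let $\Sc(\Oc)$ be the supremum of the ratios that can be guaranteed. For an initial capital $x_0$ and $\vartheta,\lambda>0$, the robust Markowitz and mean-variance problems are
\begin{align*}
U_0(\vartheta)&=\sup_G\Big\{\inf_{\P\in\Pc}\E_\P[x_0+G]\ :\ \sup_{\P\in\Pc}\Var_\P(G)\le\vartheta\Big\},\\
V_0(\lambda)&=\inf_G\sup_{\P\in\Pc}\big(\lambda\Var_\P(G)-\E_\P[x_0+G]\big).
\end{align*}

Throughout, we fix a matrix $\So\in\Gamma$, called the implied covariance. We denote by $\P^\circ$ the prior with $\Sigma_t\equiv\So$, and set
\[
r(\Sigma)=b^\top\Sigma^{-1}b,\qquad R^*=\min_\Gamma r,\qquad R=r(\So),\qquad \pi=(\So)^{-1}b .
\]
For a symmetric matrix $H$ we put $q(H)=\pi^\top H\pi$ and $\nu(H)=\sum_i\pi_iH_{ii}$. Note that $q(\So)=\pi^\top b=R$. Finally, $\Vc$ is the linear span of $\Gamma-\So$.

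\section{Duality approach}

We first express the Sharpe ratio through a quadratic loss.

\begin{Lemma}\label{lemquad}
Let $s>0$ and $\ell=1/(1+s^2)$. A gain $G$ guarantees $s$ if and only if there is $k>0$ such that $\E_\P[(1-kG)^2]\le\ell$ for all $\P\in\Pc$.
\end{Lemma}
\begin{proof}
Write $m=\E_\P[G]$ and $w=\E_\P[G^2]$. The guarantee means that $m>0$ and $(1-\ell)w\le m^2$ for all $\P$. If $1-2km+k^2w\le\ell$, then $2km\ge1-\ell+k^2w$. The right side is positive and at least $2k\sqrt{(1-\ell)w}$, which proves sufficiency.

Conversely, the pairs $(m,w)$ form a convex set, because $\Pc$ is convex. This set is disjoint from the open convex set $\{(1-\ell)w>m^2\}$. A separating line cannot be vertical, so the pairs lie below a tangent to the parabola: $(1-\ell)w\le2m_0m-m_0^2$ for some $m_0$. Since $m,w>0$, we have $m_0>0$, and $k=(1-\ell)/m_0$ works.
\end{proof}

Given a prior $\P$, let $N=\int_0^\cdot b^\top\Sigma_t^{-1}dB_t$ and $D=\Ec(-N)$. We associate with $\P$ the probabilities
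\[
\Q=D_T\cdot\P,\qquad \Qt=\Ec(-2N)_T\cdot\P .
\]
The drift of $Y$ is $0$ under $\Q$ and $-b$ under $\Qt$. Since $D^2=\Ec(-2N)e^{\langle N\rangle}$,
\begin{equation}\label{chi}
\chi(\P):=\E_\P[D_T^2]=\E_\Q[D_T]=\E_{\Qt}\Big[\exp\int_0^Tr(\Sigma_t)\,dt\Big].
\end{equation}
We call $\P$ \emph{calibrated} if $\E_\Q[\Phi]=0$ for all $\Phi\in\Oc$. Part (i) of the next lemma is the bound of Hansen and Jagannathan \cite{hanjag91}.

\begin{Lemma}\label{lemdual}
Let $\P\in\Pc$ and let $G$ be as in \eqref{gain}.
\begin{itemize}
\item[(i)] If $\P$ is calibrated, then $\E_\P[G]\le\sqrt{(\chi(\P)-1)\Var_\P(G)}$. Hence $1+\Sc(\Oc)^2\le\chi(\P)$.
\item[(ii)] If $k>0$ and $\E_\P[(1-kG)^2]\le\ell$, then $1-k\E_\Q[\Phi]\le\sqrt{\ell\chi(\P)}$. When $\xi=0$, the same bound holds for $|1-k\E_\Q[\Phi]|$.
\end{itemize}
\end{Lemma}
\begin{proof}
As $D_T\in L^2(\P)$, the variable $(\int_0^T|\alpha_t|^2dt)^{1/2}$ is $\Q$-integrable, and $\int\alpha^\top dY$ is a $\Q$-martingale. Thus $\E_\Q[G]\le\E_\Q[\Phi]$, with equality if $\xi=0$. In (i) this gives $\E_\P[G]\le\E_\P[(1-D_T)(G-\E_\P[G])]$. In (ii) it gives $1-k\E_\Q[\Phi]\le\E_\P[D_T(1-kG)]$, with equality if $\xi=0$. Both claims follow from the Cauchy--Schwarz inequality.
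\end{proof}

We shall refer to two conditions.

\medskip
\noindent{\bf (BS)} $\P^\circ$ is calibrated, that is, all claims trade at their Black--Scholes prices for $\So$.

\smallskip
\noindent{\bf (RI)} $\Gamma$ is convex and $\So$ lies in its relative interior.

\medskip
\noindent Since $\chi(\P^\circ)=e^{RT}$, condition (BS) implies $\Sc(\Oc)\le\sqrt{e^{RT}-1}$.

\section{Explicit solutions}

Introduce the processes
\[
Z=\Ec(-\pi^\top Y),\qquad \Delta_t=\int_0^t\big(q(\Sigma_u)-R\big)du .
\]
Thus $1-Z_T=\int_0^TZ_t\pi^\top dY_t$ is the efficient gain of the Black--Scholes model $\P^\circ$, and $\Delta$ is the realized variance of the portfolio $\pi$ in excess of its implied variance. As $\Gamma$ is bounded, $\Delta$ is bounded and $Z$ has moments of all orders, uniformly in $t$ and $\P$. For $\gamma>0$, define the payoff
\begin{equation}\label{defF}
F_\gamma=Z_Te^{\gamma\Delta_T/2}=\exp\Big(-\pi^\top Y_T-\frac{RT}2+\frac{\gamma-1}2\Delta_T\Big).
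\end{equation}
Its Black--Scholes price is $1$.

This payoff is a European power option. Indeed, take $p>0$ and let $I=\Ec(\pi^\top Y/p)$ be the index with constant weights $\pi/p$. When $p=\sum_i\pi_i>0$, it is the fully invested tangency portfolio. Then
\begin{equation}\label{index}
F_\gamma=e^{-\gamma RT/2}\,I_T^{-p}\qquad\text{for }\gamma=1+1/p .
\end{equation}

The following expectation is the same under all priors.

\begin{Lemma}\label{lemkey}
For all $\P\in\Pc$ and $t\le T$, we have $\E_\P[Z_t^2e^{-\Delta_t}]=e^{-Rt}$.
\end{Lemma}
\begin{proof}
Since $\pi^\top Y_t=Rt+\pi^\top B_t$ and $\langle\pi^\top B\rangle_t=Rt+\Delta_t$, we have $Z_t^2e^{-\Delta_t}=e^{-Rt}\Ec(-2\pi^\top B)_t$. The last factor is a martingale because $\Gamma$ is bounded.
\end{proof}

Put $g(x)=(e^{\gamma x/2}-1)/\gamma$ and $\bar\Delta=T(\max_\Gamma q-R)$.

\begin{Theorem}\label{thmsharpe}
Suppose that $F_\gamma-1\in\Oc$ for some $\gamma>0$, and let
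\begin{equation}\label{G0}
G_0=\frac1\gamma(F_\gamma-1)+\Big(1+\frac1\gamma\Big)\int_0^TZ_t\pi^\top dY_t .
\end{equation}
Then $\min(G_0,1)$ guarantees the Sharpe ratio $\sqrt{e^{RT}-1}$. If $g(\bar\Delta)\le1+e^{-\bar\Delta/2}$, so does $G_0$, which involves no withdrawal. If (BS) holds, then
\[
\Sc(\Oc)=\sqrt{e^{RT}-1}.
\]
\end{Theorem}
\begin{proof}
By \eqref{defF},
\begin{equation}\label{G0bis}
1-G_0=Z_T\big(1-g(\Delta_T)\big).
\end{equation}
In particular, $\min(G_0,1)$ is a gain, with $\xi=Z_T(g(\Delta_T)-1)^+$. We have $1-g(x)\le1-x/2\le e^{-x/2}$ for all real $x$, and therefore
\[
0\le1-\min(G_0,1)\le Z_Te^{-\Delta_T/2}.
\]
By Lemma \ref{lemkey}, the right side has second moment $e^{-RT}$ under every prior, and Lemma \ref{lemquad} gives the first claim.

The function $g(x)-e^{-x/2}$ is increasing and $\Delta_T\le\bar\Delta$. Under the stated condition we thus have $|1-G_0|\le Z_Te^{-\Delta_T/2}$, which gives the second claim. The last one follows from Lemma \ref{lemdual}(i).
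\end{proof}

\begin{Remark}[Financial interpretation]
Under $\P^\circ$, the efficient gain $1-Z_T$ equals $1-F_\gamma$, so the Black--Scholes investor can implement it by \emph{selling} the option. The robust investor \emph{buys} $1/\gamma$ options and multiplies the classical dynamic strategy by $1+1/\gamma$. Both obtain the same gain under $\P^\circ$. Under another prior, the delta-hedged option pays $Z_Tg(\Delta_T)$. This is the familiar profit from hedging with a misspecified volatility \cite{lyo95}; the link between power payoffs and exponentials of realized variance is exploited in \cite{carlee09}. What matters here is that the payment is proportional to $Z_T$, the distance of the classical investor from her target. The insurance is largest in the states where excess variance hurts most.
\end{Remark}

\begin{Remark}[Drift ambiguity]
If the true drift is a bounded process with $\pi^\top b_t\ge R$, Lemma \ref{lemkey} holds with $\le$, and the Sharpe ratio bound persists. This covers drifts in a compact convex set not containing $0$, with $b$ chosen to minimize $b^\top(\So)^{-1}b$ over that set. Compared with \cite{phaetal22}, the risk premium is then minimized over the drift only.
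\end{Remark}

\subsection{Example 1: uncertain volatility}\label{secvol}

Let $d=1$, $b>0$, $\Gamma=[\underline\sigma^2,\bar\sigma^2]$, and $\So=\sigma^2$ with $\underline\sigma<\sigma<\bar\sigma$. We take $p=\pi=b/\sigma^2$ in \eqref{index}. Then $I=S$, $\gamma=1+1/\pi$, and the option is a multiple of $S_T^{-\pi}$.

For the values $b=0.2$, $\bar\sigma=0.45$, $T=1$ of \cite[Section 6.1]{ismpha19}, the bound without options is $0.467$. If the option trades at the implied volatility $\sigma=0.3$, the bound becomes $0.748$. No withdrawal is needed, since $g(\bar\Delta)<0.35$.

The guarantee uses the price of one option only, so it also applies in the presence of a smile. Suppose that $S_T^{-p}$ is quoted at an implied volatility $\sigma(p)\in[\underline\sigma,\bar\sigma]$ that is continuous in $p>0$. By the intermediate value theorem, some $\sigma\in[\underline\sigma,\bar\sigma]$ solves $\sigma=\sigma(b/\sigma^2)$, and the first part of Theorem \ref{thmsharpe} applies with $\So=\sigma^2$.

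The next result shows that the payoff and the sign of the position are forced, and that withdrawals cannot be dropped in general.

\begin{Proposition}\label{propunique}
In the setting of this subsection, let $\varphi$ be continuous on $(0,\infty)$, with polynomial growth in $s$ and $1/s$. Let $\Phi$ be $\varphi(S_T)$ minus its Black--Scholes price. If a gain with static position $\Phi$ guarantees $\sqrt{e^{RT}-1}$, then
\[
\varphi(s)=a_0+a_1s+a_2s^{-\pi}\qquad\text{with }a_2>0 .
\]
If this gain involves no withdrawal, then $g(\bar\Delta)<2$.
\end{Proposition}
\begin{proof}
Lemmas \ref{lemquad} and \ref{lemdual}(ii) give $k>0$ such that
\begin{equation}\label{foc}
1-k\E_\Q[\Phi]\le\big(e^{-RT}\chi(\P)\big)^{1/2}\qquad\text{for all }\P\in\Pc .
\end{equation}
Let $u(t,x)$ be the Black--Scholes price of $\varphi(S_T)$ given $L_t=x$. Take $\Xi\in C_c^\infty((0,T)\times\R)$, and consider the prior with local variance $\sigma^2+\eps\Xi(t,L_t)$. With the notation of the appendix, It\^o's formula gives
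\[
\E_\Q[\Phi]=\frac\eps2\,\E_\Q\int_0^T\big(\Xi\,(u_{xx}-u_x)\big)(t,L_t)\,dt=\frac\eps2\iint\Xi\,(u_{xx}-u_x)\rho\,dx\,dt+o(\eps).
\]
By \eqref{variation}, the right side of \eqref{foc} is $1-\frac\eps2\iint\pi^2\Xi\,\tilde\rho\,dx\,dt+o(\eps)$, where $\tilde\rho/\rho=f(t,x):=e^{-\pi x-\gamma Rt/2}$. Since $\Xi$ and the sign of $\eps$ are arbitrary,
\[
k(u_{xx}-u_x)=\pi^2f=(f_{xx}-f_x)/\gamma .
\]
So $ku-f/\gamma$ is affine in $e^x$. It also solves the Black--Scholes equation, and hence does not depend on $t$. Letting $t\to T$ gives the form of $\varphi$, and shows that $k\Phi$ equals $(F_\gamma-1)/\gamma$ plus a multiple of $S_T-1$.

For the prior with constant volatility $\bar\sigma$, we then have $k\E_\Q[\Phi]=g(\bar\Delta)$ and $\chi=e^{R^*T}<e^{RT}$. If $\xi=0$, Lemma \ref{lemdual}(ii) yields $|1-g(\bar\Delta)|<1$.
\end{proof}

\subsection{Example 2: ambiguous correlation}

For any $\Gamma$, the geometric basket payoff satisfies
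\begin{equation}\label{basket}
\prod_{i=1}^d(S_T^i)^{-\pi_i}=\exp\Big(-\pi^\top Y_T+\frac12\int_0^T\nu(\Sigma_t)\,dt\Big).
\end{equation}
In Example 2, $\nu$ is constant on $\Gamma$, so this payoff is a multiple of $F_1$. One European basket option therefore insures all $d(d-1)/2$ correlations.

In \cite[Section 6.2]{ismpha19}, two assets have instantaneous Sharpe ratios $1.5$ and $0.5$, the correlation lies in $[0,0.95]$, and $T=1$. Without options, the robust investor holds the first asset only and secures $2.91$. With the basket option at implied correlation $0.7$, and withdrawals allowed, she trades both assets and secures $4.02$.

\section{Robust efficient frontier}

Theorem \ref{thmsharpe} does not settle the Markowitz problem, because the mean of $\min(G_0,1)$ depends on the prior and the worst cases for mean and variance are taken separately. We now modify the dynamic position so that the mean becomes unambiguous. The new position uses the current variance of the portfolio $\pi$. Set
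\[
\ell_t=e^{-R(T-t)},\qquad v_t=\frac{q(\Sigma_t)}R,\qquad h_t=1-\frac{\Delta_t+v_t-1}2,\qquad k_t=\ell_t\Big(1-\frac{\Delta_t}2\Big).
\]

\begin{Theorem}\label{thmfrontier}
Suppose that $F_\gamma-1\in\Oc$ for some $\gamma>0$. Let $G^*$ be the gain defined by
\begin{gather*}
\Phi=\frac{F_\gamma-1}\gamma,\qquad
\alpha_t=\Big(1+\frac1\gamma-k_t+\ell_th_t^+\Big)Z_t\,\pi,\\
\xi=Z_T\Big(g(\Delta_T)-\frac{\Delta_T}2\Big)+R\int_0^T\ell_th_t^-Z_t\,dt .
\end{gather*}
Then, for every $\P\in\Pc$,
\begin{equation}\label{moments}
\E_\P[G^*]=1-e^{-RT},\qquad \Var_\P(G^*)\le e^{-RT}(1-e^{-RT}).
\end{equation}
If (BS) also holds, then
\[
U_0(\vartheta)=x_0+\sqrt{\vartheta\,(e^{RT}-1)},\qquad V_0(\lambda)=-x_0-\frac{e^{RT}-1}{4\lambda},
\]
and both values are attained by positive multiples of $G^*$.
\end{Theorem}
\begin{proof}
The processes $h$ and $k$ are bounded and $g(x)\ge x/2$, so $(\alpha,\Phi,\xi)$ is admissible. Since $d\Delta_t=R(v_t-1)dt$, we have $dk_t=R\ell_th_tdt$. Integration by parts gives
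\[
Z_T\Big(1-\frac{\Delta_T}2\Big)=Z_Tk_T=e^{-RT}-\int_0^Tk_tZ_t\pi^\top dY_t+R\int_0^T\ell_th_tZ_t\,dt .
\]
Combining this with \eqref{G0} and \eqref{G0bis}, we find
\begin{align*}
G^*&=1-Z_T\Big(1-\frac{\Delta_T}2\Big)+\int_0^T(\ell_th_t^+-k_t)Z_t\pi^\top dY_t-R\int_0^T\ell_th_t^-Z_t\,dt\\
&=1-e^{-RT}+\int_0^T\ell_th_t^+Z_t\,(\pi^\top dY_t-R\,dt).
\end{align*}
As $\pi^\top dY_t-R\,dt=\pi^\top dB_t$, the last integral is a square integrable martingale under every prior. This gives the mean.

Next, $h^+\le e^{h-1}$ and $ve^{1-v}\le1$ imply
\[
(h_t^+)^2v_t\le e^{-\Delta_t}\,v_te^{1-v_t}\le e^{-\Delta_t}.
\]
By It\^o's isometry and Lemma \ref{lemkey},
\[
\Var_\P(G^*)=R\int_0^T\ell_t^2\,\E_\P\big[(h_t^+)^2v_tZ_t^2\big]dt\le R\int_0^T\ell_t^2e^{-Rt}dt=e^{-RT}(1-e^{-RT}).
\]

Multiplying $G^*$ by $e^{RT}\sqrt{\vartheta/(e^{RT}-1)}$, respectively by $e^{RT}/(2\lambda)$, gives gains that do at least as well as the stated values of $U_0$ and $V_0$. Under (BS), Lemma \ref{lemdual}(i) shows that every gain satisfies $\E_{\P^\circ}[G]\le\sqrt{(e^{RT}-1)\Var_{\P^\circ}(G)}$. Hence neither value can be improved.
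\end{proof}

\section{Robust Sharpe ratio vs choice of instruments}

We now examine three standard families of derivatives, all priced according to (BS). Condition (RI) is in force. The priors constructed below are driven by a Brownian motion in the strong sense, so they also belong to the class of priors used in \cite{ismpha19}. The positive constants $c,C$ may change from line to line.

\subsection{Covariance swaps}

Let $\Oc_{\rm cov}$ be spanned by the payoffs $\int_0^T(\Sigma_t^{ij}-\So_{ij})\,dt$, $1\le i,j\le d$.

\begin{Theorem}\label{thmswap}
Assume (RI). Then $1+\Sc(\Oc_{\rm cov})^2\ge e^{T\max(R^*,R/2)}$ for all $T>0$, and
\[
\lim_{T\to\infty}\frac1T\ln\big(1+\Sc(\Oc_{\rm cov})^2\big)=\max\Big(R^*,\frac R2\Big).
\]
\end{Theorem}
\begin{proof}
\emph{Lower bound.} The exponent $R^*$ is that of \cite{ismpha19}, and we recall why. Let $\Sigma^*$ minimize $r$ on $\Gamma$, and let $\pi^*=(\Sigma^*)^{-1}b$. The first-order condition reads $(\pi^*)^\top\Sigma\pi^*\le R^*$ on $\Gamma$. Lemma \ref{lemkey}, with $\Sigma^*$ in place of $\So$, then shows that the gain $G=1-\Ec(-(\pi^*)^\top Y)_T$ satisfies $\E_\P[(1-G)^2]\le e^{-R^*T}$.

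For the exponent $R/2$, note that $\Delta_T\in\Oc_{\rm cov}$, and take $G=\min(1,\frac12\pi^\top Y_T+\frac14\Delta_T)$. From $(1-x)^+\le e^{-x}$ we get
\[
(1-G)^2\le e^{-\pi^\top Y_T-\Delta_T/2}=e^{-RT/2}\,\Ec(-\pi^\top B)_T .
\]
In both cases Lemma \ref{lemquad} applies.

\emph{Upper bound.} For $T>1$ and a matrix $\Sigma'\in\Gamma$ to be chosen, let $\P$ be the prior with covariance $\Sigma'$ on $[0,1)$, $\So$ on $[1,\tau)$ and $\Sigma^*$ on $[\tau,T]$, where
\[
\tau=T\wedge\inf\{t\ge1:\ -\pi^\top(Y_t-Y_1)\ge T^{2/3}\}.
\]
Under $\Q$ and up to time $\tau$, the process $\pi^\top(Y_t-Y_1)$ is a Brownian motion with variance rate $R$. Hence $\delta_T=\E_\Q[T-\tau]$ does not depend on $\Sigma'$, and $\delta_T\le T\exp(-T^{1/3}/(2R))\to0$.

Choose $\Sigma'=\So-\delta_T(\Sigma^*-\So)$, which lies in $\Gamma$ for large $T$ by (RI). Then $\E_\Q\int_0^T\Sigma_tdt=T\So$, so $\P$ is calibrated. Moreover,
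\[
\E_\Q[D_1]=e^{r(\Sigma')},\qquad
\frac{D_\tau}{D_1}=e^{-\pi^\top(Y_\tau-Y_1)+R(\tau-1)/2}\le e^{T^{2/3}+R\tau/2},
\]
and the conditional $\Q$-expectation of $D_T/D_\tau$ at time $\tau$ is $e^{R^*(T-\tau)}$. Therefore
\[
\chi(\P)=\E_\Q[D_T]\le C\exp\big(T^{2/3}+T\max(R^*,R/2)\big),
\]
and we conclude by Lemma \ref{lemdual}(i).
\end{proof}

\begin{Remark}
In this model the covariance turns unfavorable only after a crash. The crash is too rare to affect the swap rates much, but it governs the variance of an efficient portfolio. For one asset with $\bar\sigma^2\le2\sigma^2$, variance swaps do not improve the exponent of \cite{ismpha19} at all.
\end{Remark}

\subsection{European claims on several assets}

Let $\Oc_{\rm Eur}$ be spanned by all claims $\varphi(S_t^1,\dots,S_t^d)\in\mathbb L^2$, $t\le T$, net of their Black--Scholes prices. It contains basket, spread and best-of options of every maturity.

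\begin{Theorem}\label{thmeur}
Assume (RI).
\begin{itemize}
\item[(i)] If $\nu=(\gamma-1)q$ on $\Vc$ for some $\gamma>0$, then $\Sc(\Oc_{\rm Eur})=\sqrt{e^{RT}-1}$.
\item[(ii)] If $q$ and $\nu$ are linearly independent on $\Vc$, then $\Sc(\Oc_{\rm Eur})<\sqrt{e^{RT}-1}$ for every $T>0$, and
\[
\limsup_{T\to\infty}\frac1T\ln\big(1+\Sc(\Oc_{\rm Eur})^2\big)<R .
\]
\end{itemize}
\end{Theorem}

Case (ii) occurs whenever $\Gamma$ has nonempty interior among symmetric matrices and $\pi$ has two nonzero coordinates. In Example 1 with positive drifts, we are in case (i) if the ratios $b_i/\So_{ii}$ are all equal, and in case (ii) otherwise. Example 2 is always in case (i).

\begin{proof}
In case (i), the payoff \eqref{basket} is a multiple of $F_\gamma$, and Theorem \ref{thmsharpe} applies.

For (ii) we use the known fact that, in dimension at least two, the marginals of a martingale diffusion do not determine its covariance (see e.g.\ \cite{pametal25}). We construct such a perturbation with values in $\Vc$ that lowers $\chi$.

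\emph{Step 1: a model with the Black--Scholes marginals.} Choose $H,H'\in\Vc$ with $q(H)=1$, $q(H')=0$ and $\nu(H')=1$. For a symmetric matrix $A$, let
\[
\Lc_A=\sum_{i,j}A_{ij}\partial_{ij}+\sum_iA_{ii}\partial_i .
\]
Let $\rho$ be the Gaussian density defined in the appendix, and put
\[
\zeta(t,x)=\nabla_x\ln\rho(t,x)=-(\So)^{-1}\Big(\frac xt+\frac12\,\mathrm{diag}\,\So\Big).
\]
Fix a nonnegative $\eta\in C_c^\infty(\R^d)$ with $\eta(\pi)=1$, and let $\psi=\rho\,\eta(\zeta)$. Define $\Xi=0$ for $t<T/2$, and
\[
\Xi=\frac{(\Lc_{H'}\psi)\,H-(\Lc_H\psi)\,H'}\rho\qquad\text{for }T/2\le t\le T .
\]
For smooth $f$ we have $\nabla_x(\rho f(\zeta))=\rho\,[\zeta f(\zeta)-t^{-1}(\So)^{-1}\nabla f(\zeta)]$. Applying this twice gives
\begin{equation}\label{Xi}
\Xi=\Xi_0(\zeta)+t^{-1}\Xi_1(\zeta)+t^{-2}\Xi_2(\zeta),\qquad q(\Xi_0(\pi))=q(H')+\nu(H')=1,
\end{equation}
where the $\Xi_j$ are smooth, compactly supported, $\Vc$-valued and independent of $T$.

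By (RI), $\So+\eps\Xi$ is a local covariance for small $\eps>0$. Let $\P^\eps$ be the corresponding prior. The perturbation does not affect the Fokker--Planck equation \eqref{FP} for $\rho$, because
\[
\sum_{i,j}\partial_{ij}(\Xi_{ij}\rho)+\sum_i\partial_i(\Xi_{ii}\rho)=\Lc_H\Lc_{H'}\psi-\Lc_{H'}\Lc_H\psi=0 .
\]
By Lemma \ref{lemapp}(i), $L_t$ has density $\rho(t,\cdot)$ under $\Q^\eps$ for all $t\in(0,T]$. Hence $\P^\eps$ is calibrated to $\Oc_{\rm Eur}$.

\emph{Step 2: fixed horizon.} For $t\ge T/2$ we have $q(\Xi)=\Lc_{H'}\psi/\rho$. The ratio $\tilde\rho/\rho$ is proportional to $e^{-\pi^\top x}$ by \eqref{tilde}, so integration by parts gives
\[
\int q(\Xi)\,\tilde\rho\,dx=\big(q(H')+\nu(H')\big)\int\psi\,\frac{\tilde\rho}\rho\,dx=\int\eta(\zeta)\,\tilde\rho\,dx>0 .
\]
By \eqref{variation}, $\chi(\P^\eps)<e^{RT}$ for small $\eps>0$. Lemma \ref{lemdual}(i) gives the strict inequality.

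\emph{Step 3: long horizon.} Let $T\ge2$. By \eqref{Xi}, $\Xi$ is bounded uniformly in $T$, so the admissible range of $\eps$ and the constants below do not depend on $T$. Under $\Qt^\eps$,
\[
L_t=-bt-\frac12\int_0^t\mathrm{diag}\,\Sigma_u\,du+M_t,
\]
where $M$ is a martingale with $d\langle M\rangle_t=\Sigma_tdt$. With $M^*=\sup_{t\le T}|M_t|$, it follows that
\[
|\zeta(t,L_t)-\pi|\le C(\eps+M^*/T),\qquad T/2\le t\le T .
\]
On this time interval, \eqref{Xi} gives $q(\Xi)\ge1-C|\zeta-\pi|-C/T$. Also, $r(\So+\eps\Xi)\le R-\eps q(\Xi)+C\eps^2$. Hence
\[
\int_0^Tr(\Sigma_t)\,dt\le RT-\frac{\eps T}2+C\eps^2T+C\eps(1+M^*).
\]
Doob's inequality, applied to exponentials of the coordinates of $\pm M$, gives $\E_{\Qt^\eps}[e^{aM^*}]\le Ce^{Ca^2T}$ for all $a\ge0$. By \eqref{chi},
\[
\chi(\P^\eps)\le C\exp\big((R-\eps/2+C\eps^2)T\big).
\]
It remains to fix $\eps$ small and apply Lemma \ref{lemdual}(i).
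\end{proof}

\subsection{Finitely many strikes}

We return to one asset. For a finite set $\Kc\subset(0,\infty)$, let $\Oc_\Kc$ be spanned by the puts $(K-S_t)^+$ with $K\in\Kc$ and $t\le T$, net of their Black--Scholes prices.

\begin{Theorem}\label{thmstrikes}
In the setting of Section \ref{secvol}, there are $c,C>0$, depending only on $b,\underline\sigma,\sigma,\bar\sigma$ and $T$, such that for all $n\ge1$,
\[
\frac c{n^2}\ \le\ e^{RT}-1-\sup_{|\Kc|\le n}\Sc(\Oc_\Kc)^2\ \le\ \frac C{n^2}.
\]
The upper bound is achieved with puts of maturity $T$ only.
\end{Theorem}
\begin{proof}
The middle term is bounded and nonincreasing in $n$, so we may assume that $n$ is large. Recall that $F_\gamma=e^{-\gamma RT/2}S_T^{-\pi}$ with $\gamma=1+1/\pi$.

\emph{Step 1: upper bound.} Let $m=\lfloor n/7\rfloor$. For each integer $i\in[-m,m)$, divide $[i,i+1]$ into $\lceil m/(1+i^2)\rceil$ equal parts. Take the endpoints as log-strikes; there are at most $7m$ of them. Let $f_m(s)$ interpolate $s^{-\pi}$ linearly between the strikes and be constant outside $[e^{-m},e^m]$. It is a constant plus a combination of puts. Convexity and monotonicity give
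\[
s^{-\pi}\le f_m(s)+e^{-\pi m}s^{-2\pi}\qquad\text{for all }s>0 .
\]
The difference $f_m(s)-s^{-\pi}$ is at most $Ce^{-\pi i}(1+i^2)^2m^{-2}$ on $[e^i,e^{i+1}]$, and at most $e^{-\pi m}$ outside $[e^{-m},e^m]$. Its Black--Scholes price is therefore at most $Cm^{-2}$. Moreover,
\[
S_T^{-2\pi}\le e^{(\pi+2\pi^2)\bar\sigma^2T}\,\Ec(-2\pi Y)_T,
\]
and $\Ec(-2\pi Y)$ is a self-financing wealth process starting from $1$.

Thus $F_\gamma$ can be superhedged at cost $1+Cm^{-2}$. After withdrawing the surplus, $F_\gamma-1-Cm^{-2}$ is a gain. Substituting it for $F_\gamma-1$ in \eqref{G0}, we obtain a gain $G=\min(G_0,1)-Cm^{-2}$. It satisfies $\E_\P[(1-G)^2]\le(e^{-RT/2}+Cm^{-2})^2$ for all priors, and Lemma \ref{lemquad} gives the upper bound.

\emph{Step 2: a calibrated model.} Let $|\Kc|\le n$ and $\delta=1/(2n)$, with $\delta^2\le T/2$. Among the intervals $(j\delta,(j+1)\delta)$, $0\le j<2n$, at least $n$ contain no log-strike. Let $J$ be the set of their indices. Fix a nonnegative $\eta\in C_c^\infty(0,1)$ with integral $1$, and a smooth function $\theta$ with $\theta(0)=1$ that vanishes on $[1,\infty)$. With $\Lc=\partial_{xx}+\partial_x$, define
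\[
\psi(t,x)=\delta^2\,\theta\Big(\frac{T-t}{\delta^2}\Big)\sum_{j\in J}\eta\Big(\frac x\delta-j\Big),\qquad
\bar\rho=\rho+\eps\Lc\psi,\qquad
\Sigma(t,x)=\frac{\sigma^2\rho+2\eps\,\partial_t\psi}{\bar\rho}.
\]
From now on, constants do not depend on $n$, $\Kc$ or $\eps$. The functions $\partial_t\psi$ and $\Lc\psi$ are bounded by $C$ and vanish outside $[T-\delta^2,T]\times[0,1]$, a set on which $\rho\ge c$. For small $\eps>0$, $\Sigma$ is therefore a local covariance, and
\begin{equation}\label{small}
|\Sigma(t,x)-\sigma^2|\le C\eps\,\mathbf 1_{\{t\ge T-\delta^2\}}.
\end{equation}
Let $\P$ be the corresponding prior. By construction $\partial_t\bar\rho=\frac12\Lc(\Sigma\bar\rho)$, so $L_t$ has density $\bar\rho(t,\cdot)$ under $\Q$, by Lemma \ref{lemapp}(i).

The adjoint $\partial_{xx}-\partial_x$ of $\Lc$ annihilates $1$ and $e^x$, and the support of $\psi(t,\cdot)$ contains no log-strike. Hence $\int(K-e^x)^+\Lc\psi\,dx=0$ for all $K\in\Kc$ and all $t$, so $\P$ is calibrated. In contrast, the price of the power option increases:
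\begin{equation}\label{up}
\E_\Q[F_\gamma]-1=\eps\,e^{-\gamma RT/2}\,\pi(\pi+1)\int e^{-\pi x}\psi(T,x)\,dx\ \ge\ c\,\eps\delta^2,
\end{equation}
because $\int\psi(T,x)\,dx\ge n\delta^3=\delta^2/2$.

\emph{Step 3: lower bound.} By \eqref{small}, $|\Delta_T|\le C\eps\delta^2$ and $\int_0^Tr(\Sigma_t)dt=RT-\Delta_T+O(\eps^2\delta^2)$. With $\Q'=Z_T\cdot\Q$, formulas \eqref{chi} and \eqref{defF} give
\[
e^{-RT}\chi(\P)=1-\E_{\Qt}[\Delta_T]+O(\eps^2\delta^2),\qquad
\E_\Q[F_\gamma]=1+\frac\gamma2\,\E_{\Q'}[\Delta_T]+O(\eps^2\delta^4).
\]
The density $d\Q'/d\Qt$ is the stochastic exponential of the $\Qt$-martingale $\int(b/\Sigma_t-\pi)(dY_t+b\,dt)$, whose bracket is at most $C\eps^2\delta^2$. This density is thus within $C\eps\delta$ of $1$ in $L^2(\Qt)$, and the two expectations of $\Delta_T$ differ by $O(\eps^2\delta^3)$. With \eqref{up}, we obtain
\[
e^{-RT}\chi(\P)\le1-c\,\eps\delta^2+C\eps^2\delta^2 .
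\]
Fixing $\eps$ small and applying Lemma \ref{lemdual}(i) completes the proof.
\end{proof}

\appendix
\section{Appendix: Local covariance models}

We write $\mathrm{diag}\,\Sigma$ for the vector of diagonal entries of $\Sigma$. Let $\rho(t,\cdot)$ be the Gaussian density with mean $-\frac t2\,\mathrm{diag}\,\So$ and covariance $t\So$. It is the density of $L_t$ under the measure $\Q$ associated with $\P^\circ$. Under the corresponding $\Qt$, the density of $L_t$ is
\begin{equation}\label{tilde}
\tilde\rho(t,x)=\rho(t,x+bt)=e^{-\pi^\top x-(R+\nu(\So))t/2}\,\rho(t,x).
\end{equation}

A \emph{local covariance} is a $\Gamma$-valued function $\Sigma(t,x)$ which, for some $t_0\in(0,T)$, equals $\So$ when $t<t_0$ and is smooth with bounded derivatives on $[t_0,T]\times\R^d$. The system
\[
dY_t=b\,dt+\Sigma(t,L_t)^{1/2}dW_t,\qquad dL_t=dY_t-\tfrac12\,\mathrm{diag}\,\Sigma(t,L_t)\,dt
\]
has Lipschitz coefficients, and the law of its strong solution $Y$ is a prior. By Girsanov's theorem, the same system holds under $\Q$ and $\Qt$, with $b$ replaced by $0$ and $-b$ respectively.

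\begin{Lemma}\label{lemapp}
(i) Let $\Sigma$ be a local covariance. Let $\bar\rho$ be smooth on $[t_0,T]\times\R^d$, and equal to $\rho$ at time $t_0$ and outside a compact set. If
\begin{equation}\label{FP}
\partial_t\bar\rho=\frac12\sum_{i,j}\partial_{ij}(\Sigma_{ij}\bar\rho)+\frac12\sum_i\partial_i(\Sigma_{ii}\bar\rho),
\end{equation}
then $L_t$ has density $\bar\rho(t,\cdot)$ under $\Q$ for $t\in[t_0,T]$.

(ii) If $\So+\eps\Xi$ is a local covariance for all small $|\eps|$, with prior $\P^\eps$, then
\begin{equation}\label{variation}
\chi(\P^\eps)=e^{RT}\Big(1-\eps\int_0^T\!\!\int q(\Xi)\,\tilde\rho\,dx\,dt+o(\eps)\Big)\qquad\text{as }\eps\to0 .
\end{equation}
\end{Lemma}
\begin{proof}
(i) Let $\varphi\in C_c^\infty(\R^d)$. The function $u(s,x)=\E_\Q[\varphi(L_t)\mid L_s=x]$ is a classical solution of the backward Kolmogorov equation on $[t_0,t]$, with bounded derivatives, because the coefficients are smooth with bounded derivatives \cite[Chapter 5]{fri75}. By \eqref{FP} and integration by parts, $\int u(s,x)\bar\rho(s,x)\,dx$ does not depend on $s$. Comparing $s=t_0$ with $s=t$ gives the claim.

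(ii) We have $r(\So+\eps\Xi)=R-\eps q(\Xi)+O(\eps^2)$ uniformly. By \eqref{chi},
\[
e^{-RT}\chi(\P^\eps)=1-\eps\,\E_{\Qt^\eps}\int_0^Tq(\Xi(t,L_t))\,dt+O(\eps^2).
\]
As $\eps\to0$, the law of $L_t$ under $\Qt^\eps$ converges to $\tilde\rho(t,x)\,dx$, by stability of Lipschitz stochastic differential equations. Dominated convergence ends the proof.
\end{proof}

\end{document}
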